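# GENERIC EXISTENCE AND GLOBAL OPTIMALITY CONDITIONS IN DC-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a difference $f_1-f_2$ of convex functions under a cone constraint $h_1(x)-h_2(x)\notin-\operatorname{int}Y_+$ in Banach spaces. We translate $f_2$ and $h_1$ by a common vector and perturb the right-hand side. Assume that $f_1$ is lower semicontinuous, that the other convex data are bounded on bounded sets, and that the sublevel sets of the objective are relatively weakly compact, uniformly in the translation. Then, outside a meagre set of perturbations, a solution exists whenever every tightening of the constraint raises the optimal value. If $Y$ is separable, the solutions are then exactly those of one convex program, and an $\varepsilon$-subdifferential condition characterizes them without a constraint qualification. For $f_2=0$ the exceptional set for existence is $\sigma$-porous. We also show that, in reflexive spaces, weak sequential continuity is the exact condition on one component of a scalar DC-constraint which guarantees generic existence of nearest points for every equivalent norm and every choice of the other component.

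## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, with $Y$ ordered by a convex cone $Y_+$ having nonempty interior. Our subject is the problem

$$(\mathcal P)\qquad \inf\{f_1(x)-f_2(x):\ h_1(x)-h_2(x)\notin-\operatorname{int}Y_+\},$$

in which $f_1,f_2$ are convex functions and $h_1,h_2$ are $Y_+$-convex mappings. It includes reverse convex programs. It also includes every finite system of DC-inequalities, because a minimum of finitely many DC-functions is DC.

Laghdir [13] studied necessary conditions for a local minimum of $(\mathcal P)$ and sufficient conditions for a global one. Global conditions for related DC-constrained problems were later obtained in [6], [8] and [10]. These results test a given point and do not say whether any point passes the test. In infinite dimensions that is a real difficulty. The objective need not be weakly lower semicontinuous and the feasible set need not be weakly closed, so even coercive problems in Hilbert space may have no solution.

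The usual remedy is to prove existence after a generic perturbation. Stegall's principle [21] adds a linear functional to the objective, and the principle of [11] varies the data in function spaces. Closer to our purpose are results which only translate the data. Lau [15] proved that, in a reflexive space with a Kadec norm, a generic point has a nearest point in a given closed set; see also [1] and [9]. Konyagin [12] showed that these assumptions on the space are necessary. Without the Kadec property, Lau [14] obtained farthest points in weakly compact sets, and Borwein and Fitzpatrick [2] obtained nearest points in complements of disjoint unions of open convex subsets of reflexive spaces. The survey [3] discusses DC-structure as an approach to such questions. In [2], [14] and [15] the objective is a norm.

We develop an existence theory for $(\mathcal P)$ itself. The perturbation is suggested by the transformation in [13, Section 4], which lifts $(\mathcal P)$ to $X\times Y$ and gathers $f_1$ and $h_2$ into one convex function. Translating the remaining data of the lifted problem gives

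$$(\mathcal P_w)\qquad \inf\{f_1(x)-f_2(x+a):\ h_1(x+a)-h_2(x)+y\notin-\operatorname{int}Y_+\},\qquad w=(a,y).$$

Call $w$ *essential* if every tightening of the constraint raises the value of $(\mathcal P_w)$. Suppose that $f_1$ is lower semicontinuous, that $f_2,h_1,h_2$ are bounded on bounded sets, and that the sublevel sets of the objective are relatively weakly compact, uniformly in $a$. Our main results, Theorems 4.1 and 5.1, give the following for all essential $w$ outside a meagre set.

- The problem $(\mathcal P_w)$ has a solution.
- If $Y$ is separable, its solutions are exactly those of a single convex program. An $\varepsilon$-subdifferential inclusion of the type used in [13], written for one fixed linearization, is then necessary and sufficient for global optimality.

No weak continuity, Kadec property, smoothness or constraint qualification is assumed. The linearization is shown to exist; we give no procedure for computing it.

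Section 2 fixes the notation. Section 3 treats the case $f_2=0$, where the objective is not perturbed, need not be convex, and the exceptional set is $\sigma$-porous. Sections 4 and 5 contain the main results. Section 6 examines the hypotheses and determines when it suffices to translate a norm objective against the whole constraint.

## 2. Definitions and notations

We assume $Y_+\ne Y$ and fix $e\in\operatorname{int}Y_+$. With $Y_+^*$ the positive polar cone, put

$$\Lambda:=\{y^*\in Y_+^*:\langle y^*,e\rangle=1\},\qquad \sigma(y):=\max_{y^*\in\Lambda}\langle y^*,y\rangle .$$

The set $\Lambda$ is nonempty and weak$^*$ compact. By separation, $y\notin-\operatorname{int}Y_+$ if and only if $\sigma(y)\ge0$. The symbols $\partial$, $\partial_\varepsilon$ and $g^*$ denote the subdifferential, the $\varepsilon$-subdifferential and the conjugate of convex analysis.

Give $X\times Y$ the sum norm, put $\bar e:=(0,e)$, and fix $R>0$. The parameter $w=(a,y)$ ranges over the open set $W:=\{\|a\|<R\}\times Y$. Write

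$$\varphi(x,w):=f_1(x)-f_2(x+a),\qquad k(x,w):=h_1(x+a)-h_2(x)+y,$$

$$v(w):=\inf\{\varphi(x,w):\sigma(k(x,w))\ge0\},\qquad K_t:=\{x:\varphi(x,w)\le t\text{ for some }w\in W\}.$$

Two hypotheses are in force in Sections 2 to 5.

**(H1)** The function $f_2:X\to\mathbb R$ is convex, the mappings $h_1,h_2:X\to Y$ are $Y_+$-convex, and all three are bounded on bounded sets.

**(H2)** The function $f_1:X\to\mathbb R\cup\{+\infty\}$ is proper and bounded below on bounded sets, and every $K_t$ is bounded.

It follows that $v$ is bounded below. Moreover, $f_2$ and the convex functions $y^*\circ h_i$, $y^*\in\Lambda$, are equi-Lipschitzian on bounded sets.

If $y^*\in\Lambda$, $p\in\partial(y^*\circ h_1)(x+a)$ and $\xi:=(p,y^*)$, then $\langle\xi,\bar e\rangle=1$ and

$$\langle y^*,k(x,w')\rangle\ge\langle y^*,k(x,w)\rangle+\langle\xi,w'-w\rangle,\qquad\forall w'\in W. \tag{2.1}$$

Let $L_t\ge1$ bound the norms of all such $\xi$, and of all $q\in\partial f_2(x+a)$, for $x\in K_t$ and $\|a\|<R$. For $x\in K_t$, the functions $\varphi(x,\cdot)$ and $\langle y^*,k(x,\cdot)\rangle$ are then $L_t$-Lipschitzian on $W$.

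The set of essential parameters is

$$E:=\{w\in W:\ v(w)<v(w-\tau\bar e)\ \text{ for all }\tau>0\}.$$

Suppose $v(w)<+\infty$. A *minimizing sequence at $w$* is a sequence $(x_n,\xi_n)$, where $\xi_n=(p_n,y_n^*)$ with $y_n^*\in\Lambda$ and $p_n\in\partial(y_n^*\circ h_1)(x_n+a)$, such that

$$\limsup_n\varphi(x_n,w)\le v(w),\qquad \liminf_n\langle y_n^*,k(x_n,w)\rangle\ge0 .$$

Such sequences exist and are bounded. We denote by $\Xi(w)$ the nonempty set of all weak$^*$ cluster points of $(\xi_n)$, taken over all minimizing sequences at $w$.

A set $N$ is *porous* if there is $c>0$ such that, for every $w\in N$ and all small $r>0$, the ball $B(w,r)$ contains a ball of radius $cr$ which misses $N$. A countable union of porous sets is *$\sigma$-porous*, and is meagre. To prove that $N$ is nowhere dense, it suffices to find a nonempty open set missing $N$ in every neighborhood of every point of $N$.

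We use four known facts.

**(F1)** [7] For every relatively weakly compact $K\subset X$ there are a reflexive space $Z$ and a bounded operator $J:Z\to X$ with $K\subset J(\mathbb B_Z)$, where $\mathbb B_Z$ is the closed unit ball.

**(F2)** [17] Let $\Psi$ be a real lower semicontinuous function on an open ball $O$ of a reflexive space. If $z,z'\in O$ and $\Psi(z')>\Psi(z)$, then at some point of $O$ the function $\Psi$ has a Fréchet subgradient $\zeta$ with $\langle\zeta,z'-z\rangle>0$.

**(F3)** [2], [4] In a reflexive space, the distance function to a nonempty closed set $C$ has Fréchet subgradients on a dense set. Outside $C$ they have norm one.

**(F4)** [18] A continuous convex function on a reflexive space is Fréchet differentiable on a dense set. At a point of Fréchet differentiability, any sequence of $\varepsilon_n$-subgradients with $\varepsilon_n\to0$ converges in norm to the derivative (Šmulyan's criterion).

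**Lemma 2.1.**

(i) *If $v(w)<t$, every neighborhood of $w$ contains a nonempty open set on which $v<t$.*

(ii) *The function $v$ is lower semicontinuous at every point outside a meagre set.*

(iii) *If $w\in E$ and $\tau>0$, then $\liminf_{w'\to w-\tau\bar e}v(w')>v(w)$.*

(iv) *If $f_2=0$, $f_1$ is convex and $\inf f_1<v(w)<+\infty$, then $w\in E$.*

*Proof.* (i) Take $x$ feasible at $w$ with $\varphi(x,w)<t$. For $\tau>0$, this point remains feasible, with cost less than $t$, at all parameters near $w+\tau\bar e$.

(ii) By (i), the set $\{w:v(w)>t>\liminf_{w'\to w}v(w')\}$ is nowhere dense. Take the union over rational $t$.

(iii) Choose $v(w)<t'<t<v(w-\frac\tau2\bar e)$. Suppose that $x$ is feasible at $w'$ and $\varphi(x,w')\le t'$. Then $x\in K_t$. If $w'$ is close enough to $w-\tau\bar e$, the Lipschitz bounds make $x$ feasible at $w-\frac\tau2\bar e$ with cost less than $t$, which is impossible. Hence $v\ge t'$ near $w-\tau\bar e$.

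(iv) Otherwise there are $\tau>0$ and a bounded sequence with $\sigma(k(x_n,w))\ge\tau$ and $f_1(x_n)\to v(w)$. Take $x_0$ with $f_1(x_0)<v(w)$. For a fixed small $s>0$, all the points $(1-s)x_n+sx_0$ are feasible at $w$. Their costs are eventually less than $v(w)$, a contradiction. $\square$

**Remark 2.1.** The hypothesis in (iv) is the usual essentiality assumption of reverse convex programming. For such objectives, (iii) and (iv) show that $w$ is interior to $E$ as soon as some point of $\operatorname{dom}f_1$ is strictly feasible at $w$ and $v(w+\tau\bar e)>\inf f_1$ for some $\tau>0$.

## 3. Existence associated with the problem of minimizing a fixed function subject to a DC-constraint

The next lemma transfers an inequality from one minimizing sequence to all minimizing sequences at nearby parameters. The idea of moving the parameter along a nearly optimal point comes from Lau [14]; compare [19]. Its use to produce porosity follows the pattern of Preiss and Zajíček [20]. Those arguments rely on the convexity of a value function, whose role is played here by essentiality.

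**Lemma 3.1.** *Let $w_0\in E$, $t>v(w_0)$, $L:=L_t$ and $\varepsilon>0$. Let $(x_n,\xi_n)$ be a minimizing sequence at $w_0$, and let $(d_n)$ be a bounded sequence in $X\times Y$ with $\liminf_n\langle\xi_n,d_n\rangle\ge0$. Assume that $f_2=0$ or that all $d_n$ belong to $\{0\}\times Y$.*

*Then, for every small $s>0$ and all large $m$ (depending on $s$), there is $\rho\in(0,s\varepsilon/(8L)]$ such that every*

$$w\in B\big(w_0+sd_m+\tfrac{s\varepsilon}4\bar e,\ \rho\big)$$

*satisfies $v(w)<t$ and $\langle\xi,d_m\rangle\ge-\varepsilon$ for all $\xi\in\Xi(w)$. If $f_2=0$, one can take $\rho=s\varepsilon/(8L)$.*

*Proof.* Take $s$ so small that all these balls lie in $W$. Since $w_0\in E$, we can choose $t'$ with

$$v(w_0)<t'<\min\{t,\ v(w_0-\tfrac{s\varepsilon}2\bar e)\}.$$

Then

$$\varphi(x,w_0)<t'\ \Longrightarrow\ \sigma(k(x,w_0))<s\varepsilon/2. \tag{3.1}$$

Let $m$ be so large that $\varphi(x_m,w_0)<t'$ and

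$$\langle y_m^*,k(x_m,w_0)\rangle+s\langle\xi_m,d_m\rangle\ge-s\varepsilon/8 .$$

If $f_2=0$, put $\rho:=s\varepsilon/(8L)$; in this case $\varphi$ does not depend on $w$. Otherwise decrease this number until $\varphi(x_m,w_0)+2L\rho<t'$. In that case $|\varphi(x,w)-\varphi(x,w_0)|\le L\rho$ for $x\in K_t$ and $w$ in the ball.

Fix $w$ in the ball. By (2.1),

$$\langle y_m^*,k(x_m,w)\rangle\ge-s\varepsilon/8+s\varepsilon/4-L\rho\ge0 .$$

Thus $v(w)\le\varphi(x_m,w)<t'$. By the choice of $\rho$, any minimizing sequence $(x_j',\xi_j')$ at $w$ satisfies $\varphi(x_j',w_0)<t'$ for large $j$. Apply (3.1), and then (2.1) based at $w$:

$$s\varepsilon/2\ \ge\ \limsup_j\langle\xi_j',w_0-w\rangle\ \ge\ -s\liminf_j\langle\xi_j',d_m\rangle-s\varepsilon/4-L\rho .$$

Therefore $\liminf_j\langle\xi_j',d_m\rangle\ge-\varepsilon$, and the inequality passes to cluster points. $\square$

**Lemma 3.2.**

(i) *If $Y$ is separable, then for all $w\in E$ outside a meagre set the elements of $\Xi(w)$ have the same component $y^*$.*

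(ii) *If $f_2=0$ and $X,Y$ are separable, then $\Xi(w)$ is a singleton for all $w\in E$ outside a $\sigma$-porous set.*

*Proof.* Let $d$ run through a countable dense subset of $\{0\}\times Y$ in case (i), and of $X\times Y$ in case (ii). For rational $t$ and $r<r'$, let $N$ consist of those $w\in E$ with $v(w)<t$ for which some $\xi,\xi'\in\Xi(w)$ satisfy

$$\langle\xi,d\rangle<r<r'<\langle\xi',d\rangle .$$

These countably many sets cover the exceptional parameters.

At $w_0\in N$ there is a minimizing sequence with $\langle\xi_n,d\rangle>r'$ for all $n$. Apply Lemma 3.1 with $d_n=d-r'\bar e$ and $\varepsilon=r'-r$. On the resulting balls, every $\xi\in\Xi(w)$ has $\langle\xi,d\rangle\ge r$, so the balls miss $N$. Hence $N$ is nowhere dense. If $f_2=0$, the radius is a fixed multiple of $s$ and the distance from the center to $w_0$ is at most a fixed multiple of $s$. Hence $N$ is porous. $\square$

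For $\xi=(p,y^*)\in X^*\times\Lambda$, define the linearized constraint function

$$\ell_\xi(x,w):=\langle p,x+a\rangle-(y^*\circ h_1)^*(p)-\langle y^*,h_2(x)-y\rangle .$$

Fenchel's inequality gives $\ell_\xi(x,w)\le\langle y^*,k(x,w)\rangle$, with equality exactly when $p\in\partial(y^*\circ h_1)(x+a)$. Thus the feasible set is the union over $\xi$ of the closed convex sets $\{\ell_\xi(\cdot,w)\ge0\}$. Decompositions of this kind underlie reverse convex duality [16]. We show that generically one member of the union suffices.

**Theorem 3.1.** *Assume (H1), (H2) and $f_2=0$. There is a $\sigma$-porous set outside which the following hold for every $w\in E$ and every $\xi\in\Xi(w)$.*

(i) *For every $t>v(w)$, $\ \sup\{\ell_\xi(x,w):f_1(x)\le t\}\ge0$.*

(ii) *If the sublevel sets of $f_1$ are weakly compact, the problem $\inf\{f_1(x):\ell_\xi(x,w)\ge0\}$ has a solution, and each of its solutions solves $(\mathcal P_w)$.*

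(iii) *If in addition $X$ and $Y$ are separable, the two problems have the same solutions.*

*Proof.* (i) Put

$$z(x):=(x,-h_2(x)),\qquad c(\xi):=(y^*\circ h_1)^*(p),\qquad S_t(\xi):=\sup_{x\in K_t}\langle\xi,z(x)\rangle .$$

Then $\ell_\xi(x,w)=\langle\xi,z(x)+w\rangle-c(\xi)$. The function $c$ is a supremum of weak$^*$ continuous functions of $\xi$, so it is weak$^*$ lower semicontinuous.

Suppose that (i) fails for $w\in E$ and for a cluster point $\xi$ of a minimizing sequence $(x_n,\xi_n)$. There are rational numbers $t>v(w)$ and $r<r'$ with

$$S_t(\xi)<r<r'<c(\xi)-\langle\xi,w\rangle .$$

Infinitely many $n$ then satisfy $c(\xi_n)-\langle\xi_n,w\rangle>r'$. Since $\liminf_n\ell_{\xi_n}(x_n,w)\ge0$, we have $\liminf\langle\xi_n,z(x_n)\rangle\ge r'$ along these indices. So $w$ lies in the set $N(t,r,r')$ of essential parameters with $v(w)<t$ which have both of the following properties:

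- some $\xi\in\Xi(w)$ satisfies $S_t(\xi)<r$;
- some minimizing sequence at $w$, with $x_n\in K_t$, satisfies $\liminf_n\langle\xi_n,z(x_n)\rangle\ge r'$.

It remains to prove that this set is porous. At any of its points, apply Lemma 3.1 to the sequence in the second property, with $d_n=z(x_n)-r'\bar e$ and $\varepsilon=r'-r$. The vectors $d_n$ have a bound depending only on $t$ and $r'$. For $w'$ in the resulting ball and $\xi'\in\Xi(w')$ we get

$$S_t(\xi')\ge\langle\xi',z(x_m)\rangle\ge r'-\varepsilon=r .$$

So the ball misses $N(t,r,r')$. Its radius is $s\varepsilon/(8L_t)$, and every small $s$ is allowed. This proves porosity.

(ii) By (i), the sets $\{x:f_1(x)\le v(w)+1/j,\ \ell_\xi(x,w)\ge-1/j\}$ are nonempty. They are weakly compact and decrease with $j$, so they have a common point. Every point with $\ell_\xi(x,w)\ge0$ is feasible for $(\mathcal P_w)$. Hence the linearized problem has value $v(w)$ and attains it.

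(iii) Add the exceptional set of Lemma 3.2(ii). A solution $x$ of $(\mathcal P_w)$ yields a constant minimizing sequence $(x,\xi')$ with $\ell_{\xi'}(x,w)\ge0$. Since $\Xi(w)$ is a singleton, $\xi'=\xi$. $\square$

**Remark 3.1.** Let $\Omega\subset\mathbb R^n$ be a bounded domain, $n\ge3$. Let $F:\mathbb R^n\to\mathbb R$ be convex with $F(z)\ge c|z|^2-C$, where $c>0$. Consider

$$\inf\Big\{\int_\Omega F(\nabla u):\ u\in H_0^1(\Omega),\ \|u+a\|_{L^{2n/(n-2)}}\ge\gamma\Big\}.$$

For $(a,\gamma)\in H^1_0(\Omega)\times\mathbb R$ outside a $\sigma$-porous set, this infimum is attained whenever it is finite and exceeds the unconstrained one. For the Dirichlet integral, Brezis and Nirenberg [5] proved attainment for every $a\ne0$. Here $F$ may be affine on large sets.

## 4. Existence associated with $(\mathcal P)$

We now allow $f_2\ne0$. Lemma 3.1 then applies only to directions in $Y$. We first use it to replace the cone constraint by a scalar one.

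**Lemma 4.1.** *For all $w\in E$ outside a meagre set, there is a minimizing sequence at $w$ in which $y_n^*$ does not depend on $n$.*

*Proof.* Given $\varepsilon>0$, let $N_\varepsilon$ be the set of $w\in E$ at which $v$ is lower semicontinuous and for which no point $x$ satisfies

$$\varphi(x,w)\le v(w)+3\varepsilon,\qquad \langle y^*,k(x,w)\rangle\ge-2\varepsilon\quad\forall(p,y^*)\in\Xi(w). \tag{4.1}$$

Let $w_0\in N_\varepsilon$ and $t>v(w_0)$. Let $U$ be an arbitrarily small ball around $w_0$, of radius less than $\varepsilon/L_t$, on which $v>v(w_0)-\varepsilon$.

Apply Lemma 3.1 to a minimizing sequence at $w_0$, with $d_n=(0,k(x_n,w_0))$. Take $s$ so small that the resulting ball lies in $U$, and $m$ so large that $\varphi(x_m,w_0)<\min\{t,v(w_0)+\varepsilon\}$. For $w$ in that ball and $(p,y^*)\in\Xi(w)$,

$$\varphi(x_m,w)\le v(w_0)+2\varepsilon\le v(w)+3\varepsilon,$$

$$\langle y^*,k(x_m,w)\rangle\ge\langle y^*,k(x_m,w_0)\rangle-\varepsilon\ge-2\varepsilon .$$

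So $N_\varepsilon$ is nowhere dense.

By Lemma 2.1(ii), for $w\in E$ outside a meagre set, (4.1) has a solution $x_j$ for every $\varepsilon=1/j$. Fix $(p,y^*)\in\Xi(w)$ and choose $p_j\in\partial(y^*\circ h_1)(x_j+a)$. Then $(x_j,(p_j,y^*))$ is a minimizing sequence. $\square$

The next lemma deals with directions in $X$. It uses Fréchet subgradients of a value function to control minimizing sequences, as in [9] and [2].

**Lemma 4.2.** *Let $K_t$ be relatively weakly compact, let $J:Z\to X$ be given by (F1) for $K_t$, and let $\varepsilon>0$. For all $w\in E$ with $v(w)<t$ outside a nowhere dense set, there are $\lambda>0$ and $\alpha\in Z^*$ such that*

$$\limsup_n\|J^*(q_n+\lambda p_n)+\alpha\|\le\varepsilon\min\{1,\lambda\} \tag{4.2}$$

*for every minimizing sequence at $w$ and every choice of $q_n\in\partial f_2(x_n+a)$.*

*Proof.* Let $w_0\in E$ with $v(w_0)<t$, and let $U\subset W$ be an open neighborhood of $w_0$. We find a nonempty open subset of $U$ on which the conclusion holds. Put $L:=L_t$.

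Let $\underline v$ be the lower semicontinuous envelope of $v$. Take an open ball $O$ around the origin of $Z\times\mathbb R$ such that $w_0+(Ju,-\tau e)\in U$ for $(u,\tau)\in O$. Define on $O$

$$\Psi(u,\tau):=\min\{t,\ \underline v(w_0+(Ju,-\tau e))\}.$$

By Lemma 2.1(iii), $\Psi(0,\tau)>\Psi(0,0)$ for small $\tau>0$. By (F2), $\Psi$ has a Fréchet subgradient $(\alpha,\lambda)$ with $\lambda>0$ at some $(u_1,\tau_1)\in O$. A function has no nonzero Fréchet subgradient at a maximum point, so $\Psi(u_1,\tau_1)<t$. Put

$$w_1:=w_0+(Ju_1,-\tau_1e),\qquad v_1:=\underline v(w_1)<t,\qquad \eta:=\tfrac\varepsilon2\min\{1,\lambda\}.$$

Since $v\ge\underline v$, there is $r>0$ such that

$$v(w_1+(Ju,-\tau e))\ge v_1+\langle\alpha,u\rangle+\lambda\tau-\eta r \tag{4.3}$$

whenever $\|u\|\le r$ and $|\tau|\le L(\|J\|+2)r$. Choose $\delta\in(0,r)$ with

$$v_1+\delta<t,\qquad B(w_1,\delta)\subset U,\qquad (1+L+2\lambda L)\delta\le\eta r .$$

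By the definition of $\underline v$ and Lemma 2.1(i), there is a nonempty open set $V\subset B(w_1,\delta)$ on which $v<v_1+\delta$.

Take $w\in V$, a minimizing sequence at $w$, and $q_n\in\partial f_2(x_n+a)$. For large $n$,

$$\varphi(x_n,w)<v_1+\delta,\qquad \langle y_n^*,k(x_n,w)\rangle\ge-L\delta ,$$

and in particular $x_n\in K_t$. For such $n$ and any $\|u\|\le r$, set

$$\tau:=\langle p_n,Ju\rangle-2L\delta,\qquad w':=w_1+(Ju,-\tau e).$$

By (2.1), $x_n$ is feasible at $w'$. The subgradient inequality for $f_2$ then gives

$$v(w')\le\varphi(x_n,w')\le v_1+\delta+L\delta-\langle q_n,Ju\rangle .$$

Comparison with (4.3) yields

$$\langle J^*(q_n+\lambda p_n)+\alpha,u\rangle\le\eta r+(1+L+2\lambda L)\delta\le2\eta r .$$

Taking the supremum over $\|u\|\le r$ proves (4.2). $\square$

**Theorem 4.1.** *Assume (H1). Let $f_1$ be proper, convex and lower semicontinuous, and let every $K_t$ be relatively weakly compact. Then $(\mathcal P_w)$ has a solution for every essential $w$ outside a meagre subset of $W$.*

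*If $Y$ is finite-dimensional, then for these $w$ the points $x_n$ of every minimizing sequence have a subsequence converging weakly to a solution.*

*Proof.* The assumptions imply (H2). Discard the exceptional set of Lemma 4.1, and those of Lemma 4.2 for all integers $t$ and all $\varepsilon=1/j$. Let $w$ be a remaining essential parameter, and fix an integer $t>v(w)$.

Take a minimizing sequence $(x_n,(p_n,y^*))$ with constant $y^*$, and choose $q_n\in\partial f_2(x_n+a)$. After passing to a subsequence, $x_n=Ju_n$ with $u_n\in\mathbb B_Z$ and $u_n\rightharpoonup\bar u$. Put $\bar x:=J\bar u$, so that $x_n\rightharpoonup\bar x$. We have

$$A_n:=\langle q_n,x_n-\bar x\rangle\ge f_2(x_n+a)-f_2(\bar x+a),$$

$$B_n:=\langle p_n,x_n-\bar x\rangle\ge\langle y^*,h_1(x_n+a)-h_1(\bar x+a)\rangle .$$

Continuous convex functions are weakly lower semicontinuous, so $\liminf A_n\ge0$ and $\liminf B_n\ge0$. This is where $y^*$ must be constant.

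For $\varepsilon=1/j$, take $\lambda$ and $\alpha$ as in (4.2). Since $\|u_n-\bar u\|\le2$ and $\langle\alpha,u_n-\bar u\rangle\to0$,

$$\limsup_n(A_n+\lambda B_n)\le2\varepsilon\min\{1,\lambda\}.$$

Hence $\limsup A_n\le2\varepsilon$ and $\limsup B_n\le2\varepsilon$. As $j$ is arbitrary, $A_n\to0$ and $B_n\to0$. Consequently

$$f_2(x_n+a)\to f_2(\bar x+a),\qquad \langle y^*,h_1(x_n+a)\rangle\to\langle y^*,h_1(\bar x+a)\rangle .$$

Weak lower semicontinuity of $f_1$ and $y^*\circ h_2$ now gives $\varphi(\bar x,w)\le v(w)$ and $\langle y^*,k(\bar x,w)\rangle\ge0$. Thus $\bar x$ solves $(\mathcal P_w)$.

If $Y$ is finite-dimensional, any minimizing sequence has a subsequence along which $y_n^*$ converges in norm to some $y^*$. Replace $y_n^*$ by $y^*$ and choose the $p_n$ anew. The sequence is still minimizing, so the same argument applies. $\square$

## 5. Necessary and sufficient conditions associated with $(\mathcal P)$

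The preceding lemmas also determine the whole solution set.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, let $Y$ be separable. For every essential $w$ outside a meagre set, there are $q,p\in X^*$ and $y^*\in\Lambda$ such that the following are equivalent for every $x\in X$.*

(a) *The point $x$ is a global minimum of $(\mathcal P_w)$.*

(b) *The point $x$ solves the convex program*

$$\inf\{f_1(x')-\langle q,x'\rangle:\ \ell_{(p,y^*)}(x',w)\ge0\}.$$

(c) *One has $p\in\partial(y^*\circ h_1)(x+a)$ and $\langle y^*,h_1(x+a)-h_2(x)+y\rangle=0$, and for every $\varepsilon>0$ there is $\mu\ge0$ with*

$$q+\mu p\in\partial_\varepsilon(f_1+\mu\,y^*\circ h_2)(x). \tag{5.1}$$

*Moreover, $q\in\partial f_2(x+a)$ at every solution $x$. The solution set is nonempty, convex and weakly compact, and it is a singleton if $f_1$ or $f_2$ is strictly convex.*

*Proof.* Discard the exceptional sets in the proof of Theorem 4.1 and in Lemma 3.2(i). Let $\bar x$ be a solution. Choose $y^*\in\Lambda$ with $\langle y^*,k(\bar x,w)\rangle=\sigma(k(\bar x,w))$, and then

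$$p\in\partial(y^*\circ h_1)(\bar x+a),\qquad q\in\partial f_2(\bar x+a).$$

Put $\ell:=\ell_{(p,y^*)}(\cdot,w)$ and $F(x):=f_1(x)-\langle q,x+a\rangle+f_2^*(q)$. By Fenchel's inequality,

$$F\ge\varphi(\cdot,w),\qquad \ell\le\sigma(k(\cdot,w)). \tag{5.2}$$

*(a) is equivalent to (b).* Let $x$ be any solution, and make the same choices at $x$. Both choices give constant minimizing sequences. By Lemma 3.2(i), the element of $\Lambda$ chosen at $x$ is again $y^*$. Denote the subgradients chosen at $x$ by $p'$ and $q'$.

For an integer $t>v(w)$ we have $x-\bar x\in 2J(\mathbb B_Z)$. So (4.2) gives, for each $\varepsilon=1/j$ and the corresponding $\lambda>0$,

$$\langle q'-q,x-\bar x\rangle+\lambda\langle p'-p,x-\bar x\rangle\le4\varepsilon\min\{1,\lambda\}.$$

Both pairings are nonnegative by monotonicity, so both vanish. The first is the sum of the nonnegative numbers

$$f_2(x+a)-f_2(\bar x+a)-\langle q,x-\bar x\rangle\quad\text{and}\quad f_2(\bar x+a)-f_2(x+a)-\langle q',\bar x-x\rangle .$$

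Hence $q\in\partial f_2(x+a)$. In the same way, $p\in\partial(y^*\circ h_1)(x+a)$.

Also $\sigma(k(x,w))=0$, since otherwise $x$ would be feasible for a tightened constraint, contrary to $w\in E$. Thus every solution satisfies

$$F(x)=v(w),\qquad \ell(x)=\langle y^*,k(x,w)\rangle=0. \tag{5.3}$$

By (5.2) and (5.3), the program $\inf\{F:\ell\ge0\}$ has value $v(w)$ and the same solutions as $(\mathcal P_w)$.

*(a) implies (c).* Only (5.1) remains to be proved. By (5.2), the sublevel sets of $F$ are weakly compact. So the nondecreasing convex function

$$\beta(r):=\inf\{F(x'):\ell(x')\ge r\}$$

is proper and lower semicontinuous, with $\beta(0)=v(w)$. For $\varepsilon>0$ it has an $\varepsilon$-subgradient $\mu$ at $0$, and $\mu\ge0$ by monotonicity. For all $x'$,

$$F(x')\ge\beta(\ell(x'))\ge v(w)+\mu\ell(x')-\varepsilon .$$

By (5.3), $x$ is an $\varepsilon$-minimizer of $F-\mu\ell$. This is (5.1).

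*(c) implies (b).* The first two conditions give $\ell(x)=0$. Then (5.1) gives

$$F(x)\le F(\bar x)-\mu\ell(\bar x)+\varepsilon=v(w)+\varepsilon$$

for every $\varepsilon>0$, so $x$ solves the convex program.

The final assertions follow from (b) and from the fact that $q$ is a subgradient of $f_2$ at $x+a$ for every solution $x$. $\square$

**Remark 5.1.** If $\ell>0$ at some point of $\operatorname{dom}f_1$, then $\beta$ is continuous at $0$. In that case (5.1) can be written with $\varepsilon=0$ and with one $\mu$ for all solutions:

$$q\in\partial(f_1+\mu\,y^*\circ h_2)(x)-\mu p .$$

This has the form of the multiplier rule in [13, Proposition 4.2]. With the data $(q,p,y^*,\mu)$ fixed, condition (c) makes that rule necessary and sufficient for global optimality.

## 6. Sharpness of the assumptions

We begin with four examples. In all of them $f_2=0$, and $(b_n)$ is the unit vector basis of $\ell_2$. In the last three, the parameters considered are essential by Lemma 2.1(iv).

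**Example 6.1 (essentiality is needed).** On $\ell_2$, minimize $\sum_nx_n^2/n$ over $\|x\|\le3$ subject to $\|x+a\|-1+y\ge0$. If $\|a\|+|y|<1$, the points $3b_n$ show that the value is $0$. It is not attained, because $0$ is infeasible.

**Example 6.2 (weak compactness is needed).** Let $X$ be nonreflexive. By James' theorem, some $p\in X^*$ does not attain its norm. The problem $\inf\{\|x\|:\langle p,x+a\rangle+y\ge0\}$ has no solution on the open set $\{\langle p,a\rangle+y<0\}$. So Theorem 4.1 holds with "bounded" in place of "relatively weakly compact" exactly when $X$ is reflexive.

**Example 6.3 (the translation is needed).** On $\ell_2$, minimize $\|x\|$ subject to

$$\sup_{n\ge2}(1-1/n)(x_n+a_n)\ge c:=1-y>0 .$$

If $a_n<c/(n-1)$ for all $n\ge2$, the value is $c$ and is not attained. This applies to $a=0$ for every $y<1$. For fixed $y$, these vectors $a$ form a set of positive measure for the centered Gaussian with independent coordinates of variances $4^{-n}$. Thus the exceptional set need not be Gaussian null.

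**Example 6.4 (the right-hand side cannot be confined to $\mathbb Re$).** Let $X=\ell_2$ and $Y=\ell_\infty$, with the usual cone and $e=(1,1,\dots)$. Take

$$f_1=\|\cdot\|,\qquad h_1=0,\qquad h_2(x)=\big(\|x-(1+1/n)b_n\|\big)_n .$$

For $y=\tau e$ with $0\le\tau<1/2$, the feasible set is the union of the closed balls of radius $\tau$ around the points $(1+1/n)b_n$. The value $1-\tau$ is not attained, whatever $a$ is.

Our perturbation moves $h_1$ relative to $h_2$. In the nearest point problem they move together. We finish by showing when that is enough. For $h_2=0$, the next proposition is a case of the theorem of Borwein and Fitzpatrick [2] quoted in the introduction.

**Proposition 6.1.** *Let $X$ be reflexive, let $h_1,h_2$ be as in (H1), and suppose that $h_2$ maps weakly convergent sequences to norm convergent ones with the corresponding limit. If $C:=\{x:h_1(x)-h_2(x)\notin-\operatorname{int}Y_+\}$ is nonempty, then every $a\in X$ outside a meagre set has a nearest point in $C$.*

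*Proof.* For $\eta>0$, let $O_\eta$ be the set of $a\notin C$ for which there are $\rho\in(0,1)$, $\delta>0$ and $p\in X^*$ with $\|p\|=1$ such that

$$x,\ x+u\in C,\quad \|x-a\|<d_C(a)+\delta,\quad \|u\|\le\rho\quad\Longrightarrow\quad\langle p,u\rangle\le\eta\rho. \tag{6.1}$$

This set is open, since the same $\rho$ and $p$ work with $\delta/2$ at nearby points. The premises of (6.1) give $d_C(a+u)<d_C(a)+\delta$. So $O_\eta$ contains every $a\notin C$ at which $d_C$ has a Fréchet subgradient $p$: take $\rho$ small and $\delta=\eta\rho/2$. By (F3), $O_\eta$ is dense in $X\setminus C$.

Let $a\in\bigcap_jO_{1/j}$. Take $x_n\in C$ with $\|x_n-a\|\to d_C(a)$ and $x_n\rightharpoonup\bar x$. It suffices to prove that $\bar x\in C$. Put

$$G(x):=\sigma(h_1(x)-h_2(x)),\qquad g(x):=\sigma(h_1(x)-h_2(\bar x)),$$

and suppose that $\gamma:=-g(\bar x)>0$. The function $g$ is convex, and $G-g$ tends to $0$ along every sequence converging weakly to $\bar x$. For $s>0$, convexity gives $g(x_n+s(x_n-\bar x))\ge(1+s)g(x_n)+s\gamma$. Hence

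$$\liminf_nG(x_n+s(x_n-\bar x))\ge s\gamma. \tag{6.2}$$

Let $M>0$ bound $\|x_n-\bar x\|$, and let $L$ be a Lipschitz constant of $G$ on the closed ball of radius $M+1$ around $\bar x$. Choose $\eta=1/j\le1/6$ with $3\eta L<\gamma/(2M)$, and take $\rho,\delta,p$ as in (6.1). Pick a unit vector $z$ with $\langle p,z\rangle>1/2$, and set

$$u_n:=\frac{\rho}{2M}(x_n-\bar x)+3\eta\rho z .$$

Then $\|u_n\|\le\rho$, and (6.2) gives $x_n+u_n\in C$ for large $n$. But $\lim_n\langle p,u_n\rangle>\eta\rho$, which contradicts (6.1). $\square$

**Theorem 6.1.** *Let $X$ be reflexive, and let $h:X\to\mathbb R$ be convex and bounded on bounded sets. Let $g$ range over the functions of the same kind. The following are equivalent.*

(a) *The function $h$ is weakly sequentially continuous.*

(b) *For every equivalent norm and every nonempty set $C=\{g-h\ge0\}$, all points outside a meagre set have a nearest point in $C$.*

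(c) *The same holds for every equivalent norm and every nonempty set $C=\{h-g\ge0\}$.*

*If (a) fails, then in both (b) and (c) one can choose $g$ and the norm so that no point of some nonempty open set has a nearest point in $C$.*

*Proof.* If (a) holds, (b) follows from Proposition 6.1. The sets in (c) are then weakly sequentially closed, so (c) holds as well.

Suppose that (a) fails. There is a sequence $x_n\rightharpoonup\bar x$ with $h(x_n)\to\beta>h(\bar x)$. Since $h$ is Lipschitzian on bounded sets, such a gap survives a small translation of all these points, after passing to a subsequence. By (F4), we may therefore assume that $h$ is Fréchet differentiable at $\bar x$.

For each of (b) and (c), we construct $p\in X^*\setminus\{0\}$ and a function $\theta\ge0$, Lipschitzian on bounded sets, such that

$$\theta(x_n)\to0,\qquad \theta>0\ \text{ on }\{x:\langle p,x-\bar x\rangle=0\}. \tag{6.3}$$

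*Construction for (b).* Take $q_n\in\partial h(x_n)$ and put $m_n(x):=h(x_n)+\langle q_n,x-x_n\rangle$. Along a subsequence, $m_n$ converges pointwise to a continuous affine function $m\le h$. Set

$$\theta:=h-\sup_n(m_n-1/n).$$

Then $h-\theta$ is convex, $\theta\ge0$ and $\theta(x_n)\le1/n$. The zero set of $\theta$ is the closed convex set $\{h\le m\}$.

This set does not contain $\bar x$. Otherwise the $q_n$ would be $\varepsilon_n$-subgradients at $\bar x$ with $\varepsilon_n\to0$, and would converge in norm by (F4). That would give $h(x_n)-h(\bar x)\le\langle q_n,x_n-\bar x\rangle\to0$, a contradiction. Strict separation now provides $p$ satisfying (6.3); if the zero set is empty, any $p\ne0$ will do.

*Construction for (c).* Set

$$\theta(x):=\max\{\beta-h(x),0\}+\sum_{j\ge1}2^{-j}\operatorname{dist}\big(x,\operatorname{conv}\{x_n:n\ge j\}\big).$$

Then $h+\theta$ is convex and $\theta(x_n)\to0$. The series vanishes only at $\bar x$, where the first term is positive. So (6.3) holds for any $p\ne0$.

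*The set and the norm.* As in Konyagin's theorem [12], nonexistence will come from a failure of the Kadec property. Let $M$ bound $\|x_n-\bar x\|$, and let $L\ge1$ be a Lipschitz constant of $\theta$ on the closed ball of radius $M+1$ around $\bar x$. After multiplying $p$ by a large constant, there is $z$ with $\langle p,z\rangle=1$ and $\|z\|\le1/(2L)$. Put

$$C:=\{x:\langle p,x-\bar x\rangle+\theta(x)\le0\}.$$

This set has the form required in (b) with $g=h-\theta-\langle p,\cdot-\bar x\rangle$, and in (c) with $g=h+\theta+\langle p,\cdot-\bar x\rangle$.

By (6.3), $\langle p,x-\bar x\rangle<0$ on $C$. For each $s\in(0,1)$, the point $x_n-sz$ belongs to $C$ for large $n$, because $\theta(x_n-sz)\le\theta(x_n)+s/2$.

Consider the equivalent norm

$$|x|:=\max\{|\langle p,x\rangle|,\ \|x\|/(2M+6)\}.$$

The set of $a$ with $\|a-\bar x\|<2$ and $\langle p,a-\bar x\rangle>1/2$ is open and contains $\bar x+z$. For such $a$,

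$$|a-(x_n-sz)|\to\langle p,a-\bar x\rangle+s,\qquad\text{while}\qquad |a-x|>\langle p,a-\bar x\rangle\quad\forall x\in C .$$

The distance from $a$ to $C$ is therefore $\langle p,a-\bar x\rangle$, and it is not attained. $\square$
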